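# A Sharp Pool-Size Threshold for Best-of-$K$ Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-$K$ training evaluates a pool of $n\ge K$ candidates per prompt and reuses them to update a policy. We determine how large the pool must be for the total cost of learning to stay bounded. The learner sees only the rewards in its pool, keeps the largest, and competes with the best size-$K$ Plackett–Luce policy in hindsight. The least pool size that gives regret bounded independently of the number $T$ of rounds is
$$n^*(K)=K+\sqrt{K\ln K}+o(\sqrt K).$$
Above the $o(\sqrt K)$ window, a reward-sorted sample-reuse estimator gives bounded regret against adaptive adversaries, with high probability and for all $T$ at once (Theorem 1). The guarantee covers arbitrarily correlated samplers and parametric sequence policies with countable support. On $M$ items, for fixed $K$ and $n$, the optimal bound is $\Theta(M^K)$ (Proposition 1). Below the window, every learner has regret $\Omega(\sqrt T)$, already on $2K$ items with rewards that are i.i.d. across rounds (Theorem 2). Both directions reduce to one weighted approximate inclusion–exclusion problem, which we solve asymptotically (Theorem 3). The results concern reward evaluations; efficient computation for large policy classes remains open.

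## 1 Introduction

Best-of-$K$ training scores a policy by the best of the $K$ candidates it proposes. Two sizes are involved. The **target size** $K$ defines the objective: a sampler $\pi$ of $K$-sets has value
$$J(\pi)=\mathbb E_{B\sim\pi}\Big[\max_{i\in B}R(i)\Big].$$
For a Plackett–Luce (PL) draw without replacement, this is the objective $J_K^{\rm WOR}$ of Jolly and Xavier (2026). The **pool size** $n$ is the number of candidates evaluated in one training step. Sample-reuse estimators take $n>K$ and extract information about size-$K$ draws from the larger pool (Walder and Karkhanis, 2025; Takashiro et al., 2026). For the PL objective, Jolly and Xavier construct an unbiased gradient and show that its second moment is finite when $n\ge2K$.

**The gap.** Unbiasedness and finite variance describe one update. They leave open what a pool of a given size achieves over a training run, and how small the pool can be.

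With $n=K$, the learner loses order $\sqrt T$ reward relative to the best policy. Spare candidates can reduce this loss, because they supply information and sometimes win. For $K=1$, Bhaskara et al. (2023) asked whether they help in adversarial bandits, and Guan (2026) showed that one spare candidate makes regret bounded. Treating $K$-sets as arms extends that conclusion to $n=2K$: two complete draws fit in the pool and can be compared directly. For $K<n<2K$ this comparison is unavailable, and we know of no earlier result deciding whether bounded regret is possible.

**What is being compared.** The learner earns the best reward among the $n$ candidates it evaluates. The competitor has only $K$ candidates but is chosen in hindsight. Bounded regret therefore says that $n-K$ spare candidates compensate for not knowing the best policy, up to a one-time cost. This criterion concerns all learning methods. It differs from the finite-variance condition $n\ge 2K$, which concerns a particular estimator.

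**This note.** Our main claim is that *the number of spare candidates necessary and sufficient for bounded regret is $\sqrt{K\ln K}+o(\sqrt K)$.* It rests on the following results.

- With about $\sqrt{K\ln K}$ spare candidates, regret is bounded against every finite class of coupled samplers and against suitable parametric classes (Theorem 1, Corollary 1). No realizability, convexity or noise condition is needed.
- For $M$ items, the optimal horizon-free bound has order $M^K$ (Proposition 1).
- With fewer spare candidates, no choice of sampler, estimator and optimizer improves on $\sqrt T$ (Theorem 2). The number of training prompts needed to come within $\epsilon$ of the best policy then rises from $O(1/\epsilon)$ to $\Omega(1/\epsilon^2)$.
- A single approximation constant governs both bounds, and its asymptotics locate the transition (Theorem 3).

## 2 Preliminaries

**Objective.** Items form a finite or countable set $\mathcal Y$. A *$K$-sampler* $\pi$ assigns to each prompt $x$ a distribution $\pi(\cdot\mid x)$ on $K$-subsets of $\mathcal Y$. A PL sampler draws items successively from $p_\theta(\cdot\mid x)$, renormalizing after each draw. Diverse beam search, quasi-Monte Carlo batches and deduplicated sampling are also allowed. A draw with fewer than $K$ distinct items can be padded by a fixed rule, which only strengthens the competitor.

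In round $t$, an adversary who knows the past chooses a prompt $x_t$ and rewards $R_t:\mathcal Y\to[0,1]$. The learner sees $x_t$, chooses a pool $S_t$ of at most $n$ items, and then observes $R_t$ on $S_t$. Write $R_t(S)=\max_{i\in S}R_t(i)$ and
$$J_t(\pi)=\sum_B\pi(B\mid x_t)R_t(B),\qquad \operatorname{Reg}_T(\pi)=\sum_{t=1}^T\big(J_t(\pi)-R_t(S_t)\big).$$

For one prompt and $M$ items, define
$$\mathcal R_T(M,K,n)=\inf_{\rm learner}\ \sup_{\rm adversary}\ \sup_{\pi\ \rm PL}\ \mathbb E\operatorname{Reg}_T(\pi).$$
The last supremum equals the maximum over fixed $K$-sets, since regret is affine in $\pi$ and point masses are limits of PL laws. The quantity $\mathcal R_T$ is nonincreasing in $n$. The threshold is
$$n^*(K)=\min\Big\{n:\ \sup_T\mathcal R_T(M,K,n)<\infty\text{ for every }M\ge K\Big\}.$$

**The reuse error.** Let $1\le d\le K$ be the number of spare candidates. Mark $s$ elements of a $K$-set, and let $Z_s$ count the marked elements in a uniform $d$-subset. Put $h(s)=\Pr(Z_s\ge1)$. Then $h(0)=0$ and
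$$d/K\le h(s)\le ds/K\qquad(1\le s\le K).\tag{1}$$
Let $\mathcal P_d$ be the real polynomials of degree at most $d$ that vanish at $0$. Define
$$\lambda(K,d)=\min_{P\in\mathcal P_d}\ \max_{1\le s\le K}\frac{|1-P(s)|}{h(s)}.\tag{2}$$
Since $\mathbb E\binom{Z_s}{j}=\binom dj\binom sj/\binom Kj$, the members of $\mathcal P_d$ are exactly the functions $s\mapsto\mathbb E\varphi(Z_s)$ with $\varphi:\{0,\dots,d\}\to\mathbb R$ and $\varphi(0)=0$. Thus the numerator in (2) is the bias in estimating, from $d$ members, whether a $K$-set contains a success. The denominator is the chance that those members supply one.

A *certificate with margin $m\in(0,1]$* is such a function $\varphi$ satisfying
$$|\mathbb E\varphi(Z_s)-1|\le\tfrac{1-m}{2}\,h(s)\qquad(1\le s\le K).\tag{3}$$
A certificate exists if and only if $\lambda(K,d)<1/2$. Given one, fix $V\ge1+\max|\varphi|$ and set
$$\beta=\frac m4,\qquad \alpha=\frac m{8V},\qquad \delta=\frac{md}{8K},\qquad \varphi_\pm(j)=\varphi(j)\pm\big(\tfrac12-\beta\big)\mathbf 1\{j\ge1\}.$$
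Then $|\varphi_\pm|\le V$. By (1) and (3),
$$\mathbb E\varphi_+(Z_s)\ge1+2\delta,\qquad \mathbb E\varphi_-(Z_s)\le1-2\delta\qquad(1\le s\le K).\tag{4}$$

**The coupled sampler.** Let $\Pi_0$ be a set of $N$ known $K$-samplers. Let $\nu$ be a known $K$-sampler such that
$$\pi(B\mid x)\le\Gamma\,\nu(B\mid x)\qquad\text{for all }\pi\in\Pi_0,\ B,\ x.\tag{5}$$
Averaging $\Pi_0$ always achieves $\Gamma=N$, and the uniform sampler achieves $\Gamma=\binom MK$. Within a round we suppress $t$ and $x_t$ and discard sets with $\nu(B)=0$.

Given a probability vector $w$ on $\Pi_0$, put
$$\mu=\sum_\pi w_\pi\pi,\qquad \mathcal A=\{B:\mu(B)\ge\alpha\nu(B)\},\qquad q=\mu(\cdot\mid\mathcal A),\qquad c=(1-\beta)q+\beta\nu.$$
The conditioning is well defined because $\mu(\mathcal A)\ge1-\alpha$. Draw a *base* $B\sim q$ and an independent *challenger* $C\sim c$. Let $D$ be a uniform $d$-subset of $C$. The pool is $S=B\cup D$, of size at most $K+d$.

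**The estimator.** Sort the rewards in $D$ as $R_{(1)}\ge\dots\ge R_{(d)}$, and form the weighted improvements over the base,
$$I_\pm=\sum_{j=1}^d\big(\varphi_\pm(j)-\varphi_\pm(j-1)\big)\big(R_{(j)}-R(B)\big)_+.$$
These two numbers are reused for every $\pi\in\Pi_0$:
$$\widehat g_\pi=\frac{\pi(C)}{c(C)}\,I_+-\frac{\pi(B)}{q(B)}\,\frac{q(C)}{c(C)}\,I_-.\tag{$\star$}$$
The estimator is deliberately biased. Its mean is at least the advantage $J(\pi)-\mathbb ER(B)$, and the *surplus* $R(S)-R(B)$ will pay for both its bias and its variance.

**Recipe.**

> **Algorithm 1.** Start with uniform weights on $\Pi_0$ and set $\eta=dm^2/(1000KV^3\Gamma)$. In each round:
>
> 1. Form $q$ and $c$ for the current prompt, and draw $B,C,D$.
> 2. Evaluate $S=B\cup D$ and return its best item.
> 3. Multiply each $w_\pi$ by $\exp(\eta\widehat g_\pi)$ and renormalize.

## 3 Where the threshold arises (and where it does not)

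Two simple observations isolate the roles of feedback and coupling. Below we repeatedly use $e^y\le1+y+y^2$ for $y\le1$.

**Observation 1 (full feedback needs one spare candidate).** If all rewards are revealed after each round, then $n=K+1$ gives expected regret at most $K\ln N$ against each of $N$ given samplers.

*Proof.* Run exponential weights on the values $J_t(\pi)$ at rate $1/K$. The usual logarithmic potential bounds the regret of the mixtures $\mu$ by
$$K\ln N+\frac1K\sum_t\operatorname{Var}_{\pi\sim w_t}J_t(\pi).$$
Draw $B,C$ independently from $\mu$, and add a uniform element of $C$ to $B$. The expected surplus is at least $K^{-1}\mathbb E(R(C)-R(B))_+$. This cancels the variance term, because
$$\operatorname{Var}_{\pi\sim w}J(\pi)\le\operatorname{Var}R(B)\le\tfrac12\mathbb E|R(C)-R(B)|=\mathbb E(R(C)-R(B))_+.\qquad\square$$

For $K=1$, a bound of this order is due to Bhaskara et al. (2023).

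**Observation 2 (i.i.d. pools never suffice).** Let $K\ge2$. A learner that forms each pool by $n$ i.i.d. draws from some distribution $p_t$ has worst-case regret at least $2^{-n}T$.

*Proof.* In each round reward only item 1 or only item 2, according to a fair coin. A $K$-set containing both earns 1. By convexity, the pool misses with probability $\frac12(1-p_t(1))^n+\frac12(1-p_t(2))^n\ge2^{-n}$. $\square$

With coupled pools and partial feedback, the difficulty is correlation among rewards. Suppose the pool holds one $K$-set and a single member of a rival set. Consider the rounds in which the first set fails. The learner cannot tell whether one random member of the rival succeeds at rate $K\epsilon$, or all its members succeed together at rate $\epsilon$. The rival's advantage on those rounds differs by a factor of $K$ between the two cases. The constant (2) measures how much of this ambiguity survives with $d$ spare candidates.

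## 4 Bounded regret (Theorem 1)

Call $\Pi_0$ a *$\delta$-net* for a class $\Pi$ if, for every $\pi'\in\Pi$, some $\pi\in\Pi_0$ satisfies
$$|\pi'(B\mid x)-\pi(B\mid x)|\le\delta\,\pi(B\mid x)\qquad\text{for all }B,x.$$
A finite class is a net for itself. The scale $\delta$ does not depend on $T$.

**Theorem 1 (bounded regret).** *Suppose that a certificate (3) is given, that $\Pi_0$ is a $\delta$-net for $\Pi$, and that (5) holds. Algorithm 1 uses pools of size at most $K+d$. For every adversary and every $\zeta\in(0,1)$, with probability at least $1-\zeta$,*
$$\sup_{T\ge0}\ \sup_{\pi\in\Pi}\operatorname{Reg}_T(\pi)\le\frac{1000KV^3\Gamma}{dm^2}\,\ln\frac{N^2}{\zeta}.$$
*The expectation of the left side is at most $(1+2\ln N)/\eta$.*

We analyze one reward level at a time. Condition on the past and on the current prompt and rewards, and fix $u\in[0,1)$. An item *succeeds* if its reward exceeds $u$. A set succeeds if it contains such an item, and *fails* otherwise. Let $Z$ be the number of successes in $D$, and define
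$$g_\pi=\mathbf 1\{B\text{ fails}\}\left[\frac{\pi(C)}{c(C)}\varphi_+(Z)-\frac{\pi(B)}{q(B)}\frac{q(C)}{c(C)}\varphi_-(Z)\right].$$
Since $Z\ge j$ exactly when $R_{(j)}>u$, we have $\widehat g_\pi=\int_0^1g_\pi\,du$. Also put
$$\rho=q(\text{success}),\qquad f=\pi(\text{success}),\qquad \Psi=f(1-\rho)+(1-f)\rho,$$
$$Y=\mathbf 1\{B\text{ fails},\ Z\ge1\}.$$
The integral of $Y$ over $u$ is the surplus $R(S)-R(B)$.

**Lemma 1 (optimism paid for by the surplus).** *For every weight vector $w$ and every $\pi\in\Pi_0$:*

1. $\mathbb Eg_\pi\ge f-\rho+2\delta\Psi$.
2. *On every draw,* $\sum_{\pi'}w_{\pi'}g_{\pi'}\le(1-\beta)Y$ *and* $\sum_{\pi'}w_{\pi'}|g_{\pi'}|\le3VY$.
3. $\mathbb E|g_\pi|\le V\Psi$ *and* $|g_\pi|\le15V^2\Gamma/m$.

*Proof.* The definitions give
$$\frac\pi c\le\frac\Gamma\beta,\qquad \frac qc\le\frac1{1-\beta}\le\frac43,\qquad q\ge\mu\ge\alpha\nu\ \text{ on }\mathcal A,\qquad \frac\mu c\le\frac\alpha\beta=\frac1{2V}\ \text{ off }\mathcal A.\tag{6}$$

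*Part 1.* Let $s_C$ be the number of successes in $C$, and write $P_\pm(s)=\mathbb E\varphi_\pm(Z_s)$. Independence of $B$ and $(C,D)$ gives
$$\mathbb Eg_\pi=(1-\rho)\sum_C\pi(C)P_+(s_C)-\pi(\mathcal A\cap\text{failure})\sum_Cq(C)P_-(s_C).$$
By (4) and $P_\pm(0)=0$, the first sum is at least $(1+2\delta)f$. The second is at most the nonnegative number $(1-2\delta)\rho$. Hence
$$\mathbb Eg_\pi\ge(1+2\delta)(1-\rho)f-(1-2\delta)(1-f)\rho=f-\rho+2\delta\Psi.$$

*Part 2.* The base lies in $\mathcal A$, so $\mu(B)/q(B)=\mu(\mathcal A)$. Moreover $\mu(\mathcal A)q(C)=\mu(C)\mathbf 1_{\mathcal A}(C)$. Therefore
$$\sum_{\pi'}w_{\pi'}g_{\pi'}=\mathbf 1\{B\text{ fails}\}\,\frac{\mu(C)}{c(C)}\big[\varphi_+(Z)-\mathbf 1_{\mathcal A}(C)\varphi_-(Z)\big].$$
If $C\in\mathcal A$, the bracket equals $(1-2\beta)\mathbf 1\{Z\ge1\}$. By (6), the expression is then at most $\frac{1-2\beta}{1-\beta}Y\le(1-\beta)Y$. If $C\notin\mathcal A$, it is at most $Y/2\le(1-\beta)Y$. The same calculation with absolute values gives the bound $\frac43\cdot2VY\le3VY$.

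*Part 3.* Use $|\varphi_\pm(Z)|\le V\mathbf 1\{C\text{ succeeds}\}$ in the calculation of Part 1 to obtain $\mathbb E|g_\pi|\le V\Psi$. Finally, (6) gives
$$|g_\pi|\le V\Big(\frac\Gamma\beta+\frac{4\Gamma}{3\alpha}\Big)\le\frac{15V^2\Gamma}{m}.\qquad\square$$

*Proof of Theorem 1.* Fix $\pi\in\Pi_0$ and put
$$f^+=f+\delta\min(f,1-f)\in[0,1].$$
Every sampler represented by $\pi$ in the net succeeds with probability at most $f^+$. To see this, apply the net inequality to the success event and to its complement. The value of such a sampler is therefore at most $J^+(\pi):=\int_0^1f^+du$. Since $\Psi$ is a convex combination of $f$ and $1-f$, we also have $f^+\le f+\delta\Psi$.

*One level.* Let $X=\mathbf 1\{S\text{ succeeds}\}$ and $G=\mathbb EY$, so that $\mathbb EX=\rho+G$. For the analysis only, draw $\pi'\sim w$ independently and set
$$W=f^+-X+g_{\pi'}-g_\pi.$$
By Lemma 1 and $\delta\le\beta$,
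$$\mathbb EW\le(f+\delta\Psi)-(\rho+G)+(1-\beta)G-(f-\rho+2\delta\Psi)\le-\delta(G+\Psi).$$
Next,
$$\mathbb E|f-X|=f(1-\rho-G)+(1-f)(\rho+G)\le\Psi+G.$$
Together with Lemma 1, this gives
$$\mathbb E|W|\le(1+\delta+V)\Psi+(1+3V)G\le4V(G+\Psi),\qquad |W|\le31V^2\Gamma/m.$$
Thus $\mathbb EW^2\le124V^3\Gamma(G+\Psi)/m$. The choice of $\eta$ ensures $\eta|W|\le1$ and $\eta\,\mathbb EW^2\le\delta(G+\Psi)$. Consequently
$$\mathbb Ee^{\eta W}\le1+\eta\,\mathbb EW+\eta^2\,\mathbb EW^2\le1.$$

*All levels.* Use the same $\pi'$ at every level. Jensen's inequality gives $\mathbb E\exp(\eta\int_0^1W\,du)\le1$. Averaging over $\pi'$ produces the factor
$$\sum_{\pi'}w_t(\pi')\,e^{\eta(\widehat g_{\pi'}-\widehat g_\pi)}=\frac{w_t(\pi)}{w_{t+1}(\pi)}.$$
It follows that
$$\Phi_T(\pi)=\frac{w_1(\pi)}{w_{T+1}(\pi)}\exp\Big(\eta\sum_{t=1}^T\big(J_t^+(\pi)-R_t(S_t)\big)\Big)$$
is a nonnegative supermartingale with $\Phi_0(\pi)=1$.

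*All times.* By Ville's maximal inequality and a union bound, with probability at least $1-\zeta$ we have $\Phi_T(\pi)\le N/\zeta$ for all $T$ and all $\pi\in\Pi_0$. Since $w_1(\pi)/w_{T+1}(\pi)\ge1/N$, taking logarithms proves the probability bound. Integrating it proves the expectation bound. $\square$

For $M$ items, a different update removes the logarithm and gives the optimal dependence on $M$.

**Proposition 1 (order $M^K$).** *Given a certificate (3) and $n\ge K+d$,*
$$\sup_T\mathcal R_T(M,K,n)\le408\,V^{5/2}m^{-3/2}\binom MK.$$
*For all $M\ge n\ge K$,*
$$\sup_T\mathcal R_T(M,K,n)\ge2^{-n-1}\left\lfloor\frac{\binom MK}{2\binom nK}\right\rfloor.$$

*Proof idea.* Feed ($\star$) to the square-root potential of Audibert and Bubeck (2009). Lemma 1 bounds each increase of that potential by the surplus. For the lower bound, hide a parity constraint on one $K$-set. Appendix A contains the full proof.

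## 5 The obstruction below the threshold (Theorem 2)

When the approximation error exceeds the available surplus, the dual of (2) yields two environments that no learner handles well simultaneously.

**Theorem 2 (square-root lower bound).** *Let $1\le d<K$ and suppose $\lambda=\lambda(K,d)>1$. For all $M\ge2K$, $n\le K+d$ and $T\ge1$,*
$$\mathcal R_T(M,K,n)\ge c_0\sqrt T,\qquad c_0=\frac{(\lambda-1)^2d^2}{64K^4}.$$
*The hard rewards are binary and i.i.d. across rounds. Moreover, any learner that trains for $T$ rounds and then outputs a pool of size at most $n$ falls short of the best $K$-set by at least $c_0/\sqrt T$ in expectation, on some such instance.*

*Proof.* Split $2K$ items into blocks $E_1,E_2$ of size $K$, and give all other items reward zero. We may assume that every pool consists of exactly $K+d$ items from the blocks. Discarding other items and enlarging the pool lose neither reward nor information.

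*The dual vector.* Definition (2) is the distance from the all-ones vector to a subspace of $\mathbb R^K$, in the norm $\max_s|v(s)|/h(s)$. Linear programming duality, followed by rescaling, gives $\sigma\in\mathbb R^K$ with
$$\sum_s\sigma(s)P(s)=0\quad(P\in\mathcal P_d),\qquad \sum_s|\sigma(s)|=1,\qquad \sum_s\sigma(s)=\lambda\sum_s|\sigma(s)|h(s).\tag{7}$$
Write $\sigma=\sigma_+-\sigma_-$ for its positive and negative parts. Put
$$\gamma=\sum_s\sigma(s)-\sum_s|\sigma(s)|h(s),\qquad \epsilon=\frac{\gamma}{16K^2\sqrt T}.$$
By (1) and (7), $(\lambda-1)d/K\le\gamma\le1$.

*Two environments.* In environment $j\in\{1,2\}$, the set $A$ of items with reward 1 is drawn from the following mixture.

- With probability $1/2$ (the *background*), $A\cap E_1$ and $A\cap E_2$ are independent. Each is a uniform subset of its block, of size $s\ge1$ with probability $\frac12|\sigma(s)|+\frac12\mathbf 1\{s=1\}$.
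- With probability $\epsilon\sigma_+(s)$, $A$ is a uniform $s$-subset of $E_j$.
- With probability $\epsilon\sigma_-(s)$, $A$ is a uniform $s$-subset of $E_{3-j}$.
- With probability $1/2-\epsilon$, $A$ is empty.

Suppose a pool omits an item of a block. Conditional on the background, it then misses every success in that block with probability at least $1/(2K)$.

*No pool is good in both environments.* In environment $j$, the block $E_j$ has value $\frac12+\epsilon\sum\sigma_+$. Let $\Delta_j(S)$ be this value minus the value of $S$.

If $S\supseteq E_1$, then $|S\cap E_2|=d$, and
$$\Delta_1(S)=-\epsilon\sum\sigma_-h,\qquad \Delta_2(S)=\epsilon\Big(\sum\sigma-\sum\sigma_+h\Big).$$
These numbers lie in $[-\epsilon,\epsilon]$ and sum to $\epsilon\gamma$. The case $S\supseteq E_2$ is symmetric. If $S$ contains neither block, its background losses give
$$\Delta_j(S)\ge\frac1{8K^2}-\epsilon\ge\epsilon\qquad(j=1,2).$$
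So the truncated gaps $\bar\Delta_j=\min(\Delta_j,\epsilon)$ satisfy, for every pool,
$$|\bar\Delta_j(S)|\le\epsilon,\qquad \bar\Delta_1(S)+\bar\Delta_2(S)\ge\epsilon\gamma.\tag{8}$$

*No pool separates the environments quickly.* Fix $S$, and let $\mathbb P_j$ be the law of the observation $A\cap S$. Observations meeting both blocks have equal probabilities in the two environments.

For a nonempty $a\subseteq S\cap E_1$, let $p_a(s)$ be the probability that a uniform $s$-subset of $E_1$ meets $S$ exactly in $a$. Then
$$\mathbb P_1(a)-\mathbb P_2(a)=\epsilon\sum_s\sigma(s)p_a(s).$$
If $S\supseteq E_2$, then $|S\cap E_1|=d$. In falling-factorial notation,
$$p_a(s)=\frac{(s)_{|a|}\,(K-s)_{d-|a|}}{(K)_d}.$$
This polynomial belongs to $\mathcal P_d$, so the difference vanishes by (7). If $S\not\supseteq E_2$, the background gives
$$\mathbb P_j(a)\ge\frac1{8K}\sum_s|\sigma(s)|p_a(s)\qquad(j=1,2).$$
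Since $\sum_ap_a(s)\le1$, these observations contribute at most $8K\epsilon^2$ in total to $\chi^2(\mathbb P_1\|\mathbb P_2)$. The same bound holds for nonempty observations inside $E_2$.

The empty observation has probability at least $1/4$ in each environment, and its two probabilities differ by at most $\epsilon$. Hence
$$\operatorname{KL}(\mathbb P_1\|\mathbb P_2)\le\chi^2(\mathbb P_1\|\mathbb P_2)\le(16K+4)\epsilon^2\le20K\epsilon^2.$$

*Conclusion.* By the chain rule and Pinsker's inequality, the laws of $S_t$ in the two environments are within total variation distance $\epsilon\sqrt{10KT}\le\gamma/4$ for every $t\le T+1$. From (8),
$$\mathbb E_1\Delta_1(S_t)+\mathbb E_2\Delta_2(S_t)\ge\epsilon\gamma-2\epsilon\cdot\frac\gamma4=\frac{\epsilon\gamma}2.$$
Summing over $t\le T$, one environment has regret at least
$$\frac{T\epsilon\gamma}4=\frac{\gamma^2\sqrt T}{64K^2}\ge c_0\sqrt T.$$
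Taking $t=T+1$ proves the assertion about the output pool. $\square$

## 6 Locating the threshold (Theorem 3)

It remains to find where $\lambda(K,d)$ falls from above $1$ to below $1/2$. We compare (2) with a least-squares problem that has an exact solution. Put
$$\tau_j=\binom{2K}{K+j}\Big/\binom{2K}K,\qquad\text{so that }\tau_0=1\text{ and }\tau_{K+1}=0.$$

**Lemma 2 (discrete least squares).** *For $1\le d\le K$,*
$$\min\Big\{\sum_{s=1}^KQ(s)^2:\ \deg Q\le d,\ Q(0)=1\Big\}=\frac{\tau_{d+1}}{1-\tau_{d+1}}.$$
*The minimizer has the form $Q(s)=1-\mathbb E\varphi(Z_s)$, with $\varphi(0)=0$ and $|\varphi|\le2^d$. For $1\le j<K$,*
$$\tau_j\ge\exp\Big(-\frac{j^2/K}{1-j^2/K^2}\Big),\tag{9}$$
*and for $1\le d\le K$ we have $\tau_{d+1}\le e^{-d^2/K}$.*

*Proof.* We use the discrete Chebyshev polynomials (Szegő, 1975, §2.8). Expanding their Rodrigues formula and normalizing at zero gives
$$Q_j(s)=\sum_{i=0}^j(-1)^i\binom ji\frac{\binom si\binom{K-s}{j-i}}{\binom Kj},\qquad0\le j\le K.\tag{10}$$
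The classical facts we need are that $Q_j$ has degree $j$, that $Q_j(0)=1$, and that these polynomials are orthogonal for counting measure on $\{0,\dots,K\}$, with
$$\sum_{s=0}^KQ_j(s)^2=\frac{(K+j+1)!\,(K-j)!}{(2j+1)\,K!^2}=\frac1{\tau_j-\tau_{j+1}}.$$
Write $Q=\sum_{j\le d}a_jQ_j$, where $\sum a_j=1$. By Cauchy–Schwarz,
$$\sum_{s=0}^KQ(s)^2=\sum_{j\le d}\frac{a_j^2}{\tau_j-\tau_{j+1}}\ge\frac1{1-\tau_{d+1}},$$
with equality for $a_j=(\tau_j-\tau_{j+1})/(1-\tau_{d+1})$. Subtracting $Q(0)^2=1$ gives the minimum.

By (10), $Q_j(s)$ is the mean of $(-1)^{Z'}\binom j{Z'}$, where $Z'$ counts marks in a uniform $j$-subset. Choose that subset inside the $d$-subset and condition on $Z_s$. This gives $Q_j(s)=\mathbb E\psi_j(Z_s)$, where $\psi_j$ does not depend on $s$, $\psi_j(0)=1$, and $|\psi_j|\le2^{d-1}$. The optimal $a_j$ form a probability vector, so $\varphi=1-\sum_ja_j\psi_j$ has the stated properties.

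Finally, for $j\le K$,
$$\tau_j=\prod_{i=1}^j\frac{1-y_i}{1+y_i},\qquad y_i=\frac{2i-1}{2K+1}\le\frac jK,\qquad \sum_{i=1}^jy_i=\frac{j^2}{2K+1}.$$
The inequalities $2y\le\ln\frac{1+y}{1-y}\le\frac{2y}{1-y^2}$ give (9) and $\tau_j\le e^{-2j^2/(2K+1)}$. The last claim follows from $2(d+1)^2/(2K+1)\ge d^2/K$ and $\tau_{K+1}=0$. $\square$

**Theorem 3 (sharp threshold).** *Let $d_K=\min\{K,\lceil\sqrt{K\ln(10K)}\,\rceil\}$.*

*(a) For every $K\ge1$ there is a certificate with $d=d_K$, $m=1/2$ and $V=2^{d_K+1}$. Hence, for fixed $K$ and $n\ge K+d_K$, the quantity $\sup_T\mathcal R_T(M,K,n)$ is finite for every $M$ and is $\Theta(M^K)$ as $M\to\infty$.*

*(b) Fix $\kappa>0$ and let $K$ be sufficiently large. If $M\ge2K$ and $K\le n\le K+\sqrt{K\ln K}-\kappa\sqrt K$, then*
$$\mathcal R_T(M,K,n)\ge\frac{\sqrt T}{64K^3}\quad\text{for all }T,$$
*and $\mathcal R_T(M,K,n)=\Theta(\sqrt T)$ as $T\to\infty$.*

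*Consequently, $n^*(K)=K+\sqrt{K\ln K}+o(\sqrt K)$.*

*Proof.* (a) If $d_K=K$, take $\varphi(j)=\mathbf 1\{j\ge1\}$, which has no error. Otherwise take the minimizer of Lemma 2 with $d=d_K$, and put $v=d^2/K\ge\ln(10K)$. For $1\le s\le K$, (1) gives
$$\frac{Q(s)^2}{h(s)^2}\le\frac{K^2}{d^2}\cdot\frac{\tau_{d+1}}{1-\tau_{d+1}}\le\frac{K}{v(e^v-1)}\le\frac1{9\ln10}<\frac1{16}.$$
This is (3) with $m=1/2$. Proposition 1 gives the regret bounds.

(b) Since $\kappa$ is arbitrary, we may prove the statement with $4\kappa$ in its place. Put
$$d=\lfloor\sqrt{K\ln K}-4\kappa\sqrt K\rfloor,\qquad k=\lceil\kappa\sqrt K\rceil,\qquad\lambda=\lambda(K,d).$$
Let $P$ attain (2), and set $Q=1-P$. Then $Q(0)=1$ and $|Q(s)|\le\lambda ds/K$ for $1\le s\le K$.

*Localization.* We suppress the growth in $s$ at a small cost in degree. Let $U_{k-1}$ be the Chebyshev polynomial of the second kind, and define
$$F(s)=\Big(\tfrac1k\,U_{k-1}\big(\sqrt{1-s/K}\big)\Big)^4.$$
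Because $U_{k-1}^2$ is even, $F$ is a polynomial of degree $2k-2$. Also $F(0)=1$. The identity $U_{k-1}(\cos\vartheta)=\sin(k\vartheta)/\sin\vartheta$ gives
$$0\le F(s)\le\Big(\frac K{k^2s}\Big)^2\le\frac1{\kappa^4s^2}\qquad(1\le s\le K).$$

*Comparison with least squares.* Put $j=d+2k-1$. For large $K$,
$$j\le\sqrt K\big(\sqrt{\ln K}-\kappa\big)<K.$$
The polynomial $QF$ has degree at most $j-1$ and equals 1 at zero. Lemma 2 therefore gives
$$\tau_j\le\sum_{s=1}^KQ(s)^2F(s)^2\le\frac{\lambda^2d^2}{\kappa^8K^2}\sum_{s\ge1}\frac1{s^2}\le\frac{2\lambda^2\ln K}{\kappa^8K}.$$
On the other hand, $j^4/K^3\to0$, so (9) gives
$$\tau_j\ge\exp\big(-(\sqrt{\ln K}-\kappa)^2-o(1)\big)=\frac1K\exp\big(2\kappa\sqrt{\ln K}-\kappa^2-o(1)\big).$$
Combining the two estimates,
$$\lambda^2\ge\frac{\kappa^8\exp\big(2\kappa\sqrt{\ln K}-\kappa^2-o(1)\big)}{2\ln K}\longrightarrow\infty.$$
For large $K$ we thus have $\lambda\ge2$ and $d^2\ge K$, and Theorem 2 gives the lower bound.

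For the upper bound, Exp3 on $N$ arms has expected regret $O(\sqrt{TN\ln N})$ against each fixed arm (Auer et al., 2002). Apply it to the $N=\binom MK$ sets.

The formula for $n^*(K)$ follows from (a), (b) and $d_K=\sqrt{K\ln K}+o(\sqrt K)$. $\square$

Theorem 1 needs a net at only one fixed scale. Its bound therefore remains independent of $T$ for continuous policy classes.

**Corollary 1 (sequence policies).** *Let $\mathcal Y$ be a finite or countable set of sequences. Let $p_\theta(\cdot\mid x)$ be full-support policies, with $\theta$ in a subset of a Euclidean ball of radius $r$ in $\mathbb R^\ell$. Suppose that, for a reference policy $p_{\rm ref}$ and all $x,y,\theta,\theta'$,*
$$\Big|\ln\frac{p_\theta(y\mid x)}{p_{\theta'}(y\mid x)}\Big|\le L\|\theta-\theta'\|,\qquad\Big|\ln\frac{p_\theta(y\mid x)}{p_{\rm ref}(y\mid x)}\Big|\le b.$$
*Write $\pi_\theta$ for the size-$K$ PL sampler. With pools of size at most $K+d_K$ and probability at least $1-\zeta$,*
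$$\sup_{T,\theta}\operatorname{Reg}_T(\pi_\theta)\le32000\,K\,8^{d_K}e^{2Kb}\Big(2\ell\ln(1+128K^2Lr)+\ln\frac1\zeta\Big).$$

*Proof.* Suppose every item log-probability changes by at most $a$. Each numerator and denominator in a sequential PL draw then changes by a factor in $[e^{-a},e^a]$. Summing over orderings, each set probability changes by a factor in $[e^{-2Ka},e^{2Ka}]$.

Thus the PL sampler of $p_{\rm ref}$ satisfies (5) with $\Gamma=e^{2Kb}$. Likewise, a maximal $\delta/(4KL)$-separated set of parameters gives a $\delta$-net, because $e^{\delta/2}-1\le\delta$. The volume bound gives $N\le(1+8KLr/\delta)^\ell$. Apply Theorem 1 with the certificate of Theorem 3(a), for which $\delta\ge1/(16K)$. $\square$

**Corollary 2 (the trained sampler).** *Under the assumptions of Theorem 1, let the pairs $(x_t,R_t)$ be i.i.d. After $T$ rounds, deploy the pool sampler of a uniformly chosen round. Its expected reward on a fresh prompt is at least*
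$$\sup_{\pi\in\Pi}\mathbb EJ_1(\pi)-\frac{1+2\ln N}{\eta T}.$$

*Proof.* The weights $w_t$ are independent of $(x_t,R_t)$. The deployed sampler therefore has expected reward $T^{-1}\sum_t\mathbb ER_t(S_t)$. Apply the expectation bound of Theorem 1. $\square$

Thus $O(1/\epsilon)$ training prompts suffice above the window, while Theorem 2 requires $\Omega(1/\epsilon^2)$ below it.

## 7 Exact certificates on small models

The two criteria determine some thresholds exactly.

- **One spare candidate.** For $d=1$ we have $h(s)=s/K$ and $P(s)=as$. The conditions $|1-a|\le\lambda/K$ and $|1-aK|\le\lambda$ imply $\lambda(K,1)\ge(K-1)/2$. Hence $n=K+1$ forces $\Omega(\sqrt T)$ regret for every $K\ge4$.
- **Two spare candidates.** The following choices of $\varphi$ are certificates with $d=2$. Vectors list the values at $s=1,\dots,K$.

| $K$ | $(\varphi(1),\varphi(2))$ | $\mathbb E\varphi(Z_s)$ | $h(s)$ | largest ratio in (2) |
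|---|---|---|---|---|
| 4 | $(17/10,\ 7/10)$ | $(17,25,24,14)/20$ | $(3,5,6,6)/6$ | $3/10$ |
| 5 | $(37/18,\ 5/9)$ | $(37,58,63,52,25)/45$ | $(4,7,9,10,10)/10$ | $4/9$ |

It follows that $n^*(4)=6$ and $n^*(5)=7$.

## 8 Related work

The result joins three lines of work.

**(1) Sample reuse for Max@$K$.** Walder and Karkhanis (2025) and Takashiro et al. (2026) derive gradient and advantage estimators from i.i.d. pools. Kool et al. (2019, 2020) develop Stochastic Beam Search and without-replacement estimators of mean reward. Jolly and Xavier (2026), the starting point of this note, treat the coupled best-of-$K$ objective. Their pool-size condition controls the moments of one estimator. Theorem 2 constrains every training method that evaluates one pool per round, including methods built on these estimators.

**(2) Learning with spare probes.** Our feedback is the AllProbe model of Bhaskara et al. (2023), whose competitor is a single arm. The closest earlier result is that of Guan (2026). For $K=1$, it gives regret $\Theta(\min\{T,M\})$ with two probes, including on arbitrary fixed reward sequences. The principle of paying for the stability of mirror descent with the surplus appears there, and we do not claim that principle or the $K=1$ rate as new. Saad and Blanchard (2023) use a related cancellation for exp-concave losses.

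For set-valued competitors, Streeter and Golovin (2008) obtain $(1-1/e)$-approximate guarantees. Falck and Orton (2022) obtain regret $O(K\ln T\ln M)$ with full feedback and pools of size $K\lceil\ln T\rceil^2$.

Our updates adapt Exp4 (Auer et al., 2002) and the potential of Audibert and Bubeck (2009). Excluding low-weight actions from play is a device of Allenberg et al. (2006). The parity instance in Appendix A follows the limited-independence constructions of Simchowitz et al. (2016).

**(3) Approximate inclusion–exclusion.** Linial and Nisan (1990) showed that intersections of order about $\sqrt K$ determine the probability of a union of $K$ events up to a constant factor. Smaller errors were studied by Kahn et al. (1996) and Buhrman et al. (1999). The minimization in Lemma 2 is the classical Christoffel-function calculation. Related uses of discrete Chebyshev polynomials appear in Borwein et al. (2013) and Alman et al. (2016).

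**What this note adds.** The new steps are the identification of (2) as the quantity governing best-of-$K$ learning, the estimator ($\star$) built from its primal solution, and the lower bound built from its dual. Together with the asymptotic analysis, they lower the sufficient pool size from $2K$ to $K+(1+o(1))\sqrt{K\ln K}$ and prove the matching lower bound.

## 9 Discussion and open problems

- **The exact threshold.** Regret is bounded when $\lambda<1/2$ and has order $\sqrt T$ when $\lambda>1$. The intermediate range, which lies within the $o(\sqrt K)$ window, is undecided. Its smallest case is $K=2$, $n=3$.
- **Computation.** Algorithm 1 keeps weights on a net and uses probabilities of $K$-sets. We give no efficient implementation for large parametric classes. Whether gradient ascent with a single Gumbel-Top-$n$ pool attains the threshold is open.
- **The size of the bound.** At the threshold, Theorem 1 carries a factor $\exp(O(\sqrt{K\ln K}))$. At $n=2K$ the exact certificate gives $O(\Gamma\ln(N/\zeta))$ with an absolute constant. The optimal trade-off between these pool sizes is unknown.
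- **Sequential evaluation.** Our pools are chosen before any reward of the current round is seen. Letting later candidates depend on earlier rewards may change the threshold.

## Appendix A. Full proof of Proposition 1

**Upper bound.** Let $\Pi_0$ consist of the $N=\binom MK$ point masses, indexed by $K$-sets $E$. Take $\nu$ uniform, so that $\mu=w$. Keep the sampler and estimator of Section 2, and change only the weights.

For $y\in\mathbb R^N$, define
$$\Lambda(y)=\min_{\xi>\max_Ey_E}\Big(\xi+\sum_E\frac1{\xi-y_E}\Big).$$
At the minimizer, the numbers $w_E=(\xi-y_E)^{-2}$ sum to 1. Also $\Lambda(0)=2\sqrt N$ and $\Lambda(y)\ge\max_Ey_E$. In round $t$, use these weights with
$$y=\eta'\sum_{t'<t}\widehat g_{t'},\qquad \eta'=\frac\beta{6VH},\qquad H=3V\sqrt{N/\alpha}.$$

*Size of an update.* If $E\in\mathcal A$, then $q(E)\ge w_E\ge\alpha/N$ and $c(E)\ge\frac34w_E$. If $E\notin\mathcal A$, then $E$ cannot be the base, and
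$$\frac{\sqrt{w_E}}{c(E)}\le\frac\alpha\beta\sqrt{\frac N\alpha}\le\sqrt{\frac N\alpha}.$$
In either case, each of the two terms of $\sqrt{w_E}\,g_E$ has absolute value at most $\frac43V\sqrt{N/\alpha}$.

Write $\bar Y=R(S)-R(B)$. Integrating this bound and Lemma 1(2) over reward levels gives
$$\sqrt{w_E}\,|\widehat g_E|\le H,\qquad\sum_Ew_E\widehat g_E\le(1-\beta)\bar Y,\qquad\sum_Ew_E|\widehat g_E|\le3V\bar Y.$$

*Increase of the potential.* Since $\eta'H\le1/2$, the current $\xi$ remains feasible after the update. Using $(1-a)^{-1}\le1+a+2a^2$ for $|a|\le1/2$, we obtain
$$\begin{aligned}\Lambda(y+\eta'\widehat g)-\Lambda(y)&\le\eta'\sum_Ew_E\widehat g_E+2\eta'^2\sum_Ew_E^{3/2}\widehat g_E^2\\&\le\eta'(1-\beta)\bar Y+6\eta'^2VH\bar Y=\eta'\bar Y.\end{aligned}$$
Summing over rounds shows that, for every $E$,
$$\sum_{t\le T}\widehat g_{t,E}\le\frac{2\sqrt N}{\eta'}+\sum_{t\le T}\big(R_t(S_t)-R_t(B_t)\big).$$
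Lemma 1(1), integrated over levels, gives $\mathbb E\widehat g_{t,E}\ge\mathbb E[R_t(E)-R_t(B_t)]$. Taking expectations and cancelling the base rewards,
$$\mathbb E\operatorname{Reg}_T(E)\le\frac{2\sqrt N}{\eta'}=\frac{36V^2N}{\beta\sqrt\alpha}\le408\,V^{5/2}m^{-3/2}N.$$

**Lower bound.** Choose a $K$-set $E$ uniformly. In each round, draw independent fair reward bits conditioned on an odd sum over $E$. Then $R_t(E)=1$, so regret against $E$ is nonnegative in every round. A pool that does not contain $E$ observes independent fair bits.

Couple this experiment with a reference run, independent of $E$, in which all observations are fair bits. The runs agree until a pool first contains $E$. Put $a=\binom nK/\binom MK$. Given the entire reference run, the probability that one of its first $t$ pools contains $E$ is at most $ta$. Its $t$-th pool observes only zeros with probability at least $2^{-n}$.

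The expected regret in round $t$ is therefore at least $2^{-n}(1-ta)$. Sum over $t\le\lfloor1/(2a)\rfloor$, and fix an $E$ whose regret is at least the average. $\square$
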